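\documentclass{article}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}

\newcounter{global}
\theoremstyle{definition}
\newtheorem{assumption}[global]{Assumption}
\newtheorem{definition}[global]{Definition}
\theoremstyle{plain}
\newtheorem{theorem}[global]{Theorem}
\newtheorem{lemma}[global]{Lemma}
\newtheorem{corollary}[global]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\def\itm#1{{\rm(\textit{\romannumeral#1})}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Fml}{\mathrm{Fml}}
\newcommand{\St}{\mathrm{St}}
\newcommand{\sg}[2]{\{{}^{#1\!}/#2\}}
\newcommand{\bS}{\mathbf{\Sigma}}
\newcommand{\bP}{\mathbf{\Pi}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\RatL}{[0,1]_\mathbb{Q}}

\begin{document}

\title{The exact depth of Pavelka completeness\\ in rational fuzzy attribute logic}
\author{Claude}
\date{Autonomous unpublished manuscript}
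\maketitle

\begin{abstract}
  Vychodil proved that rational fuzzy attribute logic is Pavelka complete for
  rationally closed left-continuous t-norms whose residuum is continuous in the
  second argument. We treat every left-continuous t-norm, with constants from
  any countable dense submonoid. We read off an ordinal $\rho \leq \omega_1$
  from the t-norm and its constants, and prove that Pavelka completeness holds
  once a single infinitary rule may be nested to depth $\rho$. No sound system
  with countably many rule instances is complete at a smaller depth. In
  particular, the original finitary logic is complete if and only if
  $a \otimes b < a$ for all constants $a > 0$ and $b < 1$, a condition strictly
  weaker than the continuity assumption. If $\rho \leq \omega$ and the constants
  are also closed under the residuum, the finitary logic is complete for finite
  theories. This can fail for $\rho = \omega+1$.
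\end{abstract}

\section{Introduction}\label{sec:intro}
This paper concerns the axiomatization of if-then dependencies between
attributes which take truth degrees in the real unit interval. A dependency,
written $A \Rightarrow B$, says that if finitely many attributes reach the
thresholds listed in $A$, then finitely many attributes reach the thresholds
listed in $B$. Thresholds may be met partially, and the degree to which they are
met is measured by the residuum of a left-continuous t-norm $\otimes$. A theory
$\Sigma$ therefore entails a formula $\varphi$ to a degree
$||\varphi||_\Sigma$. A deductive system is complete in the style of
Pavelka~\cite{Pav,Haj:MFL} if this degree always equals the degree to which
$\varphi$ is provable from $\Sigma$.

Vychodil~\cite{Vy} introduced a finitary system for these formulas, called
rational fuzzy attribute logic (RFAL). His main theorem states that RFAL is
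Pavelka complete if the rationals form a subalgebra of the structure of degrees
and the residuum is continuous in its second argument. He showed that
completeness fails for the G\"odel t-norm. For the \L ukasiewicz and product
t-norms he also proved that provability degrees from finite theories are
attained and can be computed.

The other known route to completeness for arbitrary theories uses rules with
infinitely many premises. It was taken for attribute implications by Belohlavek
and Vychodil~\cite{BeVy:crl} and by Kuhr and Vychodil~\cite{KuVy}. For full
propositional languages with rational constants it was taken by Esteva, Godo,
H\'ajek, and Navara~\cite{EGHN}, by Cintula~\cite{Cin}, and by Vidal, Godo, and
Esteva~\cite{VGE}. These results allow infinitary inferences to be nested
without a bound. As far as we know, it has not been determined how much nesting
attribute implications need over a given t-norm, nor exactly when they need
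none.

We answer both questions for all left-continuous t-norms, with constants taken
from a countable dense submonoid. The answer depends on the sets
$\{c;\, c \otimes x = x\}$ for non-zero constants $x$. If each of these sets has
a least element and the least elements are well ordered, we let $\rho$ be the
order type of those which are smaller than $1$. Otherwise, we let
$\rho = \omega_1$. We prove that RFAL with one infinitary rule nested to depth
$\rho$ is Pavelka complete, and that no sound system with countably many rule
instances is complete at a smaller depth. Vychodil's theorem falls under the
case $\rho = 0$ and does not exhaust it. Every ordinal $\rho \leq \omega_1$
occurs. For countable $\rho$ we also find the exact worst-case loss at each
smaller depth.

The lower bounds use infinite theories. For finite theories, and constants
closed under the residuum, we show that RFAL itself is complete whenever
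$\rho \leq \omega$, and that $\omega$ cannot be replaced by $\omega+1$. The same
argument shows that provability degrees from finite theories are attained in
all structures covered by Vychodil's completeness theorem, including those
whose t-norm is discontinuous.

Section~\ref{sec:prelim} fixes notation and recalls the facts we use.
Section~\ref{sec:rank} defines the rank $\rho$ and states the results.
Section~\ref{sec:details} contains the proofs for arbitrary theories, and
Section~\ref{sec:finite} deals with finite theories.

\section{Preliminaries}\label{sec:prelim}
Throughout, $\mathbf{L} = \langle [0,1],\wedge,\vee,\otimes,\rightarrow,0,1\rangle$
is the residuated lattice of a left-continuous t-norm~\cite{KMP}. Thus $\otimes$
is commutative, associative, and monotone, has the unit $1$, and satisfies
\begin{align}
  a \otimes \textstyle\bigvee\{b_i;\, i \in I\} &=
  \textstyle\bigvee\{a \otimes b_i;\, i \in I\}.
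  \label{eqn:lc}
\end{align}
The residuum is determined by the condition that $a \otimes b \leq c$ iff
$a \leq b \rightarrow c$. A degree $u$ is \emph{idempotent} if
$u \otimes u = u$. The hypothesis of~\cite[Theorem~2]{Vy}, which we do
\emph{not} assume, is that for all $a$ and all non-empty families of degrees,
\begin{align}
  a \rightarrow \textstyle\bigvee\{b_i;\, i \in I\} &=
  \textstyle\bigvee\{a \rightarrow b_i;\, i \in I\}.
  \label{eqn:cont}
\end{align}

We fix a denumerable set $\Var$ of propositional variables. An
\emph{$\mathbf{L}$-set}, or an \emph{evaluation}, is a map $\Var \to [0,1]$.
Inclusion, unions, intersections, $c \otimes A$, and $c \rightarrow A$ are
defined pointwise. We write $\emptyset$ for the zero map and
$\{{}^{a_1\!}/p_1,\ldots,{}^{a_n\!}/p_n\}$ for the map which sends each $p_i$ to
$a_i$ and all other variables to $0$. The subsethood degree
$S(A,e) = \bigwedge\{A(p) \rightarrow e(p);\, p \in \Var\}$ satisfies
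\begin{align}
  &c \leq S(A,e) \quad\text{iff}\quad c \otimes A \subseteq e,
  \label{eqn:Sadj} \\
  &S(A \cup B,e) = S(A,e) \wedge S(B,e),
  \label{eqn:Scup} \\
  &S(c \otimes A,e) = c \rightarrow S(A,e) = S(A,c \rightarrow e).
  \label{eqn:Sshift}
\end{align}

For the lower bounds we use the Borel classes $\bS^0_\xi$ and $\bP^0_\xi$
($1 \leq \xi < \omega_1$), see~\cite[Section~22]{Kec}. The class $\bS^0_1$
consists of the open sets, $\bP^0_\xi$ of the complements of sets in
$\bS^0_\xi$, and $\bS^0_\xi$ for $\xi > 1$ of the countable unions of sets from
the classes $\bP^0_\eta$ with $\eta < \xi$. Each class contains all classes with
smaller indices. Each $\bS^0_\xi$ is closed under countable unions, finite
intersections, and continuous preimages. The class $\bP^1_1$ consists of the
complements of projections of Borel sets. A member of a class is
\emph{complete} for it if every subset of the Cantor space $2^\omega$ in the
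class is its preimage under a continuous map. We need two classical facts:
\begin{itemize}\parskip=0pt
\item[(D1)]
  for each $\xi$, some subset of $2^\omega$ is in $\bP^0_\xi$ and not in
  $\bS^0_\xi$ \cite[22.4]{Kec};
\item[(D2)]
  the set of trees $T \subseteq \omega^{<\omega}$ with no infinite branch is
  $\bP^1_1$-complete, and hence not Borel \cite[27.1]{Kec}.
\end{itemize}
For an ordinal $\alpha$, we write $2\alpha$ for the ordinal product
$2 \cdot \alpha$. Thus $2(\alpha+1) = 2\alpha+2$, and $\alpha \mapsto 2\alpha$
is continuous at limit ordinals.

\section{Ranks and completeness}\label{sec:rank}
We first recall the logic of~\cite{Vy}, with a more liberal choice of constants.
Then we define the depth of proofs and the rank, and state the results. Their
proofs are postponed to the next two sections.

\begin{assumption}\label{ass:K}
  $K$ is a countable dense subset of $[0,1]$ which contains $0$ and $1$ and is
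  closed under $\otimes$. Its elements are called \emph{constants}. We put
  $K^+ = K \setminus \{0\}$.
\end{assumption}

This assumption is in force from now on. It excludes no t-norm, since we may
take the submonoid generated by the rationals. The setting of~\cite{Vy} is the
case where $K = \RatL$ and $K$ is closed under $\rightarrow$ as well; such an
$\mathbf{L}$ is called \emph{rationally closed}. Countable algebras of constants
other than $\RatL$ are customary, see~\cite{EGGN}.

A \emph{$K$-set} is an $\mathbf{L}$-set with values in $K$ which is non-zero at
only finitely many variables. A \emph{formula} is an expression
$A \Rightarrow B$ with $K$-sets $A$ and $B$. The countable set of all formulas
is denoted by $\Fml$, and its subsets are \emph{theories}. We put
\begin{align*}
  ||A \Rightarrow B||_e &= S(A,e) \rightarrow S(B,e), &
  ||\varphi||_\Sigma &=
  \textstyle\bigwedge\{||\varphi||_e;\, e \text{ is a model of } \Sigma\},
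\end{align*}
where $e$ is a \emph{model} of $\Sigma$ if $||\varphi||_e = 1$ for all
$\varphi \in \Sigma$. RFAL has the axioms $A \cup B \Rightarrow B$ and the rules
\begin{itemize}\parskip=0pt
\item[] (Cut) from $A \Rightarrow B$ and $B \cup C \Rightarrow D$ infer
  $A \cup C \Rightarrow D$;
\item[] (Mul) from $A \Rightarrow B$ infer
  $c \otimes A \Rightarrow c \otimes B$, where $c \in K$.
\end{itemize}
Provability in RFAL is denoted by $\vdash$. We add the following variant of the
infinitary rules of~\cite{BeVy:crl,KuVy,Cin}, in which $x \in K^+$:
\begin{itemize}
\item[] (Lim) from $A \Rightarrow \sg{y}{p}$ for all $y \in K$ with $y < x$
  infer $A \Rightarrow \sg{x}{p}$.
\end{itemize}

Our lower bounds apply to other axiomatizations too, so we define depth in
general. A \emph{deductive system} is a countable set $\R$ of rule instances
$\langle\Gamma,\psi\rangle$, read ``from $\Gamma$ infer $\psi$''. Here $\psi$
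and the members of $\Gamma$ come from a countable set of expressions which
includes $\Fml$ and may be larger. An instance is \emph{finitary} if $\Gamma$ is
finite, and axioms are the instances with $\Gamma = \emptyset$. For
$\alpha \leq \omega_1$, let $\R_\alpha(\Sigma)$ be the least set which
\begin{enumerate}\parskip=0pt
\item[\itm{1}]
  includes $\Sigma$ and is closed under the finitary instances, and
\item[\itm{2}]
  contains $\psi$ whenever $\langle\Gamma,\psi\rangle \in \R$ and
  $\Gamma \subseteq \R_\beta(\Sigma)$ for some $\beta < \alpha$.
\end{enumerate}
Its members are said to be provable \emph{at depth $\alpha$}. These sets grow
with $\alpha$. The set $\R_{\omega_1}(\Sigma)$ is the union of the preceding
ones, and it is closed under all instances because each $\Gamma$ is countable.
We call $\R$ \emph{sound} if $||\varphi||_\Sigma = 1$ for every theory $\Sigma$
and every formula $\varphi \in \R_{\omega_1}(\Sigma)$. As in~\cite{BeVy:data,Vy},
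degrees of provability are obtained from ordinary provability:
\begin{align}
  |A \Rightarrow B|^{\R,\alpha}_\Sigma &=
  \textstyle\bigvee\{c \in K;\,
  (A \Rightarrow c \otimes B) \in \R_\alpha(\Sigma)\}.
  \label{eqn:deg}
\end{align}
We omit the superscript $\R$ when $\R$ is RFAL together with (Lim). Thus
$|\varphi|^0_\Sigma$ is the provability degree of RFAL.

For any real $x \in (0,1]$, we define the \emph{stabilizer} of $x$ and its
infimum by
\begin{align*}
  \St(x) &= \{c \in [0,1];\, c \otimes x = x\}, &
  \sigma(x) &= \textstyle\bigwedge\St(x).
\end{align*}
Note that $\sigma(x) \geq x > 0$ and $\sigma(1) = 1$.

\begin{definition}\label{def:rank}
  Suppose that $\sigma(x) \otimes x = x$ for all $x \in K^+$ and that
  $\{\sigma(x);\, x \in K^+\}$ is well ordered by $\leq$. We enumerate this set
  as
  \begin{align*}
    u_0 < u_1 < \cdots < u_\alpha < \cdots < u_\rho = 1
  \end{align*}
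  and call the countable ordinal $\rho$ the \emph{rank} of
  $\langle\mathbf{L},K\rangle$. If either supposition fails, the rank is
  $\rho = \omega_1$.
\end{definition}

\begin{theorem}[Pavelka completeness at the exact depth]\label{th:main}
  Let\/ $\mathbf{L}$ be given by any left-continuous t-norm, let $K$ satisfy
  Assumption~\ref{ass:K}, and let $\rho$ be the rank of
  $\langle\mathbf{L},K\rangle$.
  \begin{enumerate}\parskip=0pt
  \item[\itm{1}]
    For every theory $\Sigma$ and formula $\varphi$, we have
    $|\varphi|^\rho_\Sigma = ||\varphi||_\Sigma$.
  \item[\itm{2}]
    For every $\alpha < \rho$ and every sound deductive system $\R$, there are
    $\Sigma$ and $\varphi$ with
    $|\varphi|^{\R,\alpha}_\Sigma < ||\varphi||_\Sigma = 1$.
  \end{enumerate}
\end{theorem}

Rank zero gives the exact scope of the theorem in~\cite{Vy}.

\begin{corollary}\label{cor:finitary}
  Under Assumption~\ref{ass:K}, the following are equivalent:
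  \begin{enumerate}\parskip=0pt
  \item[\itm{1}]
    RFAL is Pavelka complete, i.e., $|\varphi|^0_\Sigma = ||\varphi||_\Sigma$
    for all $\Sigma$ and $\varphi$;
  \item[\itm{2}]
    some sound deductive system with only finitary instances is Pavelka
    complete;
  \item[\itm{3}]
    $a \otimes b < a$ for all $a,b \in K$ with $a > 0$ and $b < 1$.
  \end{enumerate}
  Condition~\eqref{eqn:cont} implies \itm{3}. The converse fails even for
  rationally closed\/ $\mathbf{L}$ and $K = \RatL$.
\end{corollary}

The degrees $u_\alpha$ measure what is lost at smaller depths. For $\alpha = 0$,
the next assertion is a statement about the unmodified RFAL.

\begin{theorem}\label{th:loss}
  Let $\alpha \leq \rho < \omega_1$. Then, for all $\Sigma$ and $\varphi$,
  \begin{align}
    u_\alpha \otimes ||\varphi||_\Sigma \leq |\varphi|^\alpha_\Sigma
    \leq ||\varphi||_\Sigma.
    \label{eqn:loss}
  \end{align}
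  The factor $u_\alpha$ is optimal: for every sound deductive system $\R$, there
  are $\Sigma$ and $\varphi$ with $||\varphi||_\Sigma = 1$ and
  $|\varphi|^{\R,\alpha}_\Sigma \leq u_\alpha$.
\end{theorem}

The rank is also reflected in the complexity of entailment. We give the set
$2^\Fml$ of theories the product topology and $\Fml$ the discrete one.

\begin{theorem}\label{th:complexity}
  The set $\{\langle\Sigma,\varphi\rangle;\, ||\varphi||_\Sigma = 1\}$ is
  $\bP^0_{2\rho+2}$-complete if $\rho$ is finite, Borel if $\rho$ is countable,
  and $\bP^1_1$-complete if $\rho = \omega_1$.
\end{theorem}

Our last result concerns RFAL without (Lim).

\begin{theorem}\label{th:finite}
  Let $K$ be closed under $\rightarrow$ as well, and let $\Sigma$ be finite.
  \begin{enumerate}\parskip=0pt
  \item[\itm{1}]
    If $\rho \leq \omega$, then $|\varphi|^0_\Sigma = ||\varphi||_\Sigma$ for
    all $\varphi$.
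  \item[\itm{2}]
    If\/ $\mathbf{L}$ satisfies~\eqref{eqn:cont}, then for every
    $A \Rightarrow B$ the degree $c = ||A \Rightarrow B||_\Sigma$ belongs to $K$
    and $\Sigma \vdash A \Rightarrow c \otimes B$. If, in addition, $\otimes$,
    $\rightarrow$, and $\leq$ are computable on $K$, then $c$ is computable from
    $\Sigma$ and $A \Rightarrow B$.
  \end{enumerate}
  The conclusion of \itm{1} fails for a theory of three formulas over a
  rationally closed structure of rank $\omega+1$.
\end{theorem}

\begin{remark}\label{rem:examples}
  (a)
  For a continuous t-norm, $\St(x) = [x^+,1]$, where $x^+$ is the least
  idempotent with $x^+ \geq x$. This follows from the ordinal sum
  representation~\cite{KMP}. Hence the \L ukasiewicz and product t-norms have
  rank $0$, and an ordinal sum of $n+1$ copies of them covering $[0,1]$ has rank
  $n$. The G\"odel t-norm has rank $\omega_1$ because $\sigma(x) = x$. The
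  nilpotent minimum has rank $\omega_1$ for the other possible reason: for
  $0 < x \leq \frac12$, the set $\St(x) = (1-x,1]$ has no least element.

  (b)
  By Cantor's theorem on countable dense orders, an increasing bijection of
  $[0,1]$ maps $K$ onto $\RatL$. So whenever $K$ is a subalgebra,
  $\langle\mathbf{L},K\rangle$ is isomorphic to a rationally closed structure
  with rational constants.

  (c)
  Every countable $\alpha$ is a rank. Take a closed well-ordered set
  $W \subseteq [0,1]$ with $0,1 \in W$ such that $W \setminus \{0,1\}$ has order
  type $\alpha$. Form the ordinal sum of \L ukasiewicz t-norms on the gaps of
  $W$, and let $K$ be the subalgebra generated by $W \cup \RatL$. By (a), the
  rank is $\alpha$. By (b), the example can be made rationally closed.

  (d)
  For $\rho = \omega_1$, Theorem~\ref{th:main}\,\itm{1} is a completeness
  theorem of the known unbounded kind~\cite{BeVy:crl,KuVy}. The contribution in
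  that case is part~\itm{2}.
\end{remark}

\section{Proofs and Notes}\label{sec:details}
We begin with elementary facts on stabilizers and soundness. We then prove the
upper bounds on depth, followed by the lower bounds.

\begin{lemma}\label{le:sigma}
  Let $x \in (0,1]$.
  \begin{enumerate}\parskip=0pt
  \item[\itm{1}]
    $c \notin \St(x)$ iff $c \leq x \rightarrow y$ for some $y < x$. Moreover,
    $\sigma(x) = \bigvee\{x \rightarrow y;\, y < x\}$.
  \item[\itm{2}]
    If $\sigma(x) \otimes x = x$, then $\St(x) = [\sigma(x),1]$ and $\sigma(x)$
    is idempotent.
  \end{enumerate}
  Furthermore, \eqref{eqn:cont} holds iff $\St(x) = \{1\}$ for all real
  $x \in (0,1]$.
\end{lemma}
\begin{proof}
  The set $\St(x)$ is upward closed and closed under $\otimes$, and it contains
  $1$ but not $0$. This gives \itm{2} and shows that $\sigma(x)$ is the supremum
  of the complement of $\St(x)$. A degree $c$ lies in that complement iff
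  $c \otimes x \leq y$ for some $y < x$, which gives~\itm{1}.

  If \eqref{eqn:cont} holds, then \itm{1} yields
  $\sigma(x) = x \rightarrow x = 1$. Suppose that \eqref{eqn:cont} fails for $a$
  and a family $\{b_i;\, i \in I\}$ with supremum $x$. By~\eqref{eqn:lc}, there
  is $d < 1$ such that $d \otimes (a \rightarrow x) > a \rightarrow b_i$ for all
  $i$. Then
  $d \otimes x \geq a \otimes d \otimes (a \rightarrow x) > b_i$ for all $i$.
  Hence $x > 0$ and $d \in \St(x)$.
\end{proof}

\begin{lemma}\label{le:sound}
  RFAL with {\rm(Lim)} is sound. Every sound $\R$ satisfies
  $|\varphi|^{\R,\alpha}_\Sigma \leq ||\varphi||_\Sigma$.
\end{lemma}
\begin{proof}
  Fix an evaluation $e$. By~\eqref{eqn:Scup} and~\eqref{eqn:Sshift}, the axioms
  are true under $e$ to degree $1$, and (Cut) and (Mul) preserve this property.
  The premises of (Lim) say that $S(A,e) \otimes y \leq e(p)$ for all constants
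  $y < x$. By density and~\eqref{eqn:lc}, we get $S(A,e) \otimes x \leq e(p)$,
  which is the conclusion. Finally, if $||A \Rightarrow c \otimes B||_e = 1$,
  then $S(A,e) \leq c \rightarrow S(B,e)$, i.e.,
  $c \leq ||A \Rightarrow B||_e$. This proves the second claim.
\end{proof}

Fix a theory $\Sigma$ and a $K$-set $A$. Let $\D_\alpha$ be the collection of
all $K$-sets $C$ such that $A \Rightarrow C$ is provable from $\Sigma$ at depth
$\alpha$ in RFAL with (Lim), and put
\begin{align*}
  e_\alpha &= \textstyle\bigcup\D_\alpha.
\end{align*}
We have $A \in \D_\alpha$. By the axioms and (Cut), $\D_\alpha$ contains every
$K$-set included in one of its members. It is closed under finite unions: cut
the axiom $B \cup C \Rightarrow B \cup C$ first with $A \Rightarrow B$ and then
with $A \Rightarrow C$. In particular,
\begin{align}
  \sg{y}{p} \in \D_\alpha
  \quad\text{whenever $y \in K$, and $y = 0$ or $y < e_\alpha(p)$.}
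  \label{eqn:below}
\end{align}
By (Mul) and (Cut), for all $E \Rightarrow F \in \Sigma$ and $c \in K$,
\begin{align}
  c \otimes E \in \D_\alpha \quad\text{implies}\quad c \otimes F \in \D_\alpha.
  \label{eqn:step}
\end{align}

The proof in~\cite{Vy} shows that under~\eqref{eqn:cont}, the evaluation $e_0$
is a model of $\Sigma$. In general it is not. We obtain a model by shifting
$e_\alpha$ by a suitable idempotent.

\begin{lemma}\label{le:model}
  Let $\alpha \leq \omega_1$ and let $u$ be an idempotent such that
  \begin{align}
    \sg{x}{p} \in \D_\alpha
    \quad\text{whenever $x = e_\alpha(p) \in K^+$ and $\sigma(x) < u$.}
    \label{eqn:attain}
  \end{align}
  Then $u \rightarrow e_\alpha$ is a model of $\Sigma$ which includes $A$, and
  $u \otimes ||A \Rightarrow B||_\Sigma \leq |A \Rightarrow B|^\alpha_\Sigma$
  for every $K$-set $B$.
\end{lemma}
\begin{proof}
  Write $e = e_\alpha$. We first show that for every $K$-set $E$ and $c \in K$,
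  \begin{align}
    c < u \otimes S(E,e) \quad\text{implies}\quad c \otimes E \in \D_\alpha.
    \label{eqn:claim}
  \end{align}
  By~\eqref{eqn:lc}, there is $d < u$ with $c \leq d \otimes S(E,e)$. For a
  variable $p$, the constant $x = c \otimes E(p)$ then satisfies
  \begin{align*}
    x \leq d \otimes S(E,e) \otimes E(p) \leq d \otimes e(p) \leq e(p).
  \end{align*}
  If $x = 0$ or $x < e(p)$, then $\sg{x}{p} \in \D_\alpha$
  by~\eqref{eqn:below}. Otherwise $x = e(p) > 0$ and $d \otimes x = x$. In that
  case $\sigma(x) \leq d < u$, so $\sg{x}{p} \in \D_\alpha$
  by~\eqref{eqn:attain}. Since $c \otimes E$ is a finite union of such
  singletons, \eqref{eqn:claim} follows.

  Put $m = u \rightarrow e$, so that $A \subseteq e \subseteq m$.
  By~\eqref{eqn:Sshift} and idempotence, every $K$-set $E$ satisfies
  \begin{align}
    u \otimes S(E,m) = u \otimes u \otimes (u \rightarrow S(E,e))
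    \leq u \otimes S(E,e).
    \label{eqn:idem}
  \end{align}
  Let $E \Rightarrow F \in \Sigma$. By~\eqref{eqn:claim} and~\eqref{eqn:step},
  every constant $c < u \otimes S(E,e)$ satisfies $c \otimes F \subseteq e$.
  Since $K$ is dense, \eqref{eqn:Sadj} gives $u \otimes S(E,e) \leq S(F,e)$.
  Together with~\eqref{eqn:idem}, this yields
  \begin{align*}
    S(E,m) \leq u \rightarrow S(F,e) = S(F,m).
  \end{align*}
  Hence $m$ is a model of $\Sigma$. As $S(A,m) = 1$, we conclude that
  \begin{align*}
    u \otimes ||A \Rightarrow B||_\Sigma \leq u \otimes S(B,m)
    \leq u \otimes S(B,e) \leq |A \Rightarrow B|^\alpha_\Sigma,
  \end{align*}
  where the last two steps use~\eqref{eqn:idem} and~\eqref{eqn:claim} with
  $E = B$.
\end{proof}

\begin{lemma}\label{le:upper}
  Condition~\eqref{eqn:attain} holds for $u = u_\alpha$ whenever
  $\alpha \leq \rho < \omega_1$. It also holds for $\alpha = \omega_1$ and
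  $u = 1$.
\end{lemma}
\begin{proof}
  The second claim follows from~\eqref{eqn:below}, because provability at depth
  $\omega_1$ is closed under (Lim).

  We prove the first claim by induction on $\alpha$. All $u_\beta$ are
  idempotent by Lemma~\ref{le:sigma}. Let $x = e_\alpha(p) \in K^+$ and
  $\sigma(x) < u_\alpha$. Then $\sigma(x) = u_\beta$ for some $\beta < \alpha$.
  By the induction hypothesis and Lemma~\ref{le:model},
  $u_\beta \rightarrow e_\beta$ is a model of $\Sigma$ which includes $A$. By
  soundness, it includes every member of $\D_\alpha$. Therefore
  $x \leq u_\beta \rightarrow e_\beta(p)$, and so
  \begin{align*}
    x = u_\beta \otimes x \leq e_\beta(p).
  \end{align*}
  By~\eqref{eqn:below}, $A \Rightarrow \sg{y}{p}$ is provable at depth $\beta$
  for all constants $y < x$. One application of (Lim) gives
  $\sg{x}{p} \in \D_\alpha$.
\end{proof}

For the lower bounds, we compare the Borel complexity of provability with that
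of entailment.

\begin{lemma}\label{le:borel}
  Let $\R$ be a deductive system and $\alpha < \omega_1$. For every formula
  $\varphi$ and every $r \in [0,1]$, the set
  $\{\Sigma;\, |\varphi|^{\R,\alpha}_\Sigma > r\}$ is in $\bS^0_{1+2\alpha}$.
  Consequently, $\{\Sigma;\, |\varphi|^{\R,\alpha}_\Sigma = 1\}$ is in
  $\bP^0_{1+2\alpha+1}$.
\end{lemma}
\begin{proof}
  By~\eqref{eqn:deg}, it suffices to show that
  $P^\alpha_\psi = \{\Sigma;\, \psi \in \R_\alpha(\Sigma)\}$ is in
  $\bS^0_{1+2\alpha}$ for every expression $\psi$. We use induction on $\alpha$.
  For an expression $\chi$, let
  \begin{align*}
    G_\chi = \{\Sigma;\, \chi \in \Sigma\} \cup
    \bigcup_{\beta < \alpha}\;\bigcup_{\langle\Gamma,\chi\rangle \in \R}\;
    \bigcap_{\gamma \in \Gamma} P^\beta_\gamma.
  \end{align*}
  The first set is clopen. Each intersection is in $\bP^0_{1+2\beta+1}$, and
  $1+2\beta+1 < 1+2\alpha$. Hence $G_\chi \in \bS^0_{1+2\alpha}$. Now
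  $P^\alpha_\psi$ is the union of the sets $\bigcap\{G_\chi;\, \chi \in \Psi\}$,
  where $\Psi$ ranges over the countably many finite sets from which $\psi$ is
  derivable by finitary instances. So $P^\alpha_\psi \in \bS^0_{1+2\alpha}$.
\end{proof}

By~\eqref{eqn:Sadj}, $e$ is a model of $\Sigma$ iff
$S(E,e) \otimes F \subseteq e$ for all $E \Rightarrow F \in \Sigma$. Models are
therefore closed under intersections, and $\Sigma$ has a least model. Its value
at $p$ is $||\emptyset \Rightarrow \sg{1}{p}||_\Sigma$. Call a function
$g\colon 2^\omega \to [0,1]$ \emph{representable} if there are a variable $p$
and a continuous map $z \mapsto \Sigma_z$ from $2^\omega$ to theories such that
\begin{align*}
  g(z) = ||\emptyset \Rightarrow \sg{1}{p}||_{\Sigma_z}
  \quad\text{for all } z \in 2^\omega.
\end{align*}
Continuity means that $\{z;\, \varphi \in \Sigma_z\}$ is clopen for each formula
$\varphi$.

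\begin{lemma}\label{le:repr}
  Characteristic functions of clopen sets are representable. If
  $g_0,g_1,\ldots$ are representable and $x,y_0,y_1,\ldots \in K$, then so are
  \begin{align*}
    x \rightarrow g_0, \qquad
    \textstyle\bigvee_{n} g_n, \qquad
    \textstyle\bigvee_{n}\bigl(y_n \otimes (g_0 \wedge \cdots \wedge g_n)\bigr).
  \end{align*}
\end{lemma}
\begin{proof}
  For a clopen set $X$, take $\Sigma_z = \{\emptyset \Rightarrow \sg{1}{p}\}$ if
  $z \in X$ and the empty theory otherwise.

  Let $g_n$ be represented by $p_n$ and $z \mapsto \Sigma^n_z$. After renaming,
  we may assume that these families use pairwise disjoint sets $V_n \ni p_n$ of
  variables and that some variable $q$ lies in no $V_n$. We also discard the
  trivial formula $\emptyset \Rightarrow \emptyset$. In the three respective
  cases, we extend $\bigcup_n \Sigma^n_z$ by the formulas
  \begin{align*}
    \sg{x}{p_0} \Rightarrow \sg{1}{q}, \qquad
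    \sg{1}{p_n} \Rightarrow \sg{1}{q}, \qquad
    \{{}^{1\!}/p_0,\ldots,{}^{1\!}/p_n\} \Rightarrow \sg{y_n}{q},
  \end{align*}
  where $n$ ranges over $\omega$. The resulting theory depends continuously on
  $z$, because each formula can come from at most one of the families. Consider
  the evaluation which agrees on each $V_n$ with the least model of
  $\Sigma^n_z$, assigns to $q$ the value of the required function at $z$, and is
  zero elsewhere. It is a model of the new theory and is included in every
  model. Hence $q$ represents the required function.
\end{proof}

\begin{lemma}\label{le:hard}
  Let $\alpha \leq \rho < \omega_1$ and let $X \subseteq 2^\omega$ be in
  $\bP^0_{2+2\alpha}$. There is a representable $g$ such that $g(z) = 1$ for
  $z \in X$ and $g(z) < u_\alpha$ for $z \notin X$.
\end{lemma}
\begin{proof}
  Let $\mathcal{C}_\alpha$ be the class of all sets $X$ for which such a $g$
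  exists. These classes grow with $\alpha$. By taking suprema in
  Lemma~\ref{le:repr}, we see that open sets belong to $\mathcal{C}_0$, because
  $u_0 > 0$. In the same way, for $\beta < \rho$, countable unions of sets in
  $\mathcal{C}_\beta$ belong to $\mathcal{C}_{\beta+1}$, because
  $u_\beta < u_{\beta+1}$.

  We show that $\mathcal{C}_\alpha$ is closed under countable intersections. Let
  $g_n$ witness $X_n \in \mathcal{C}_\alpha$. Choose $x \in K^+$ with
  $\sigma(x) = u_\alpha$, so that $\St(x) = [u_\alpha,1]$, and choose constants
  $y_0 < y_1 < \cdots$ with supremum $x$. Put
  \begin{align*}
    h &= \textstyle\bigvee_{n}
    \bigl(y_n \otimes (g_0 \wedge \cdots \wedge g_n)\bigr), &
    g &= x \rightarrow h.
  \end{align*}
  Both functions are representable. If $z \in \bigcap_n X_n$, then $h(z) = x$
  and $g(z) = 1$. If $z \notin X_k$, then $g_k(z) \notin \St(x)$. Bounding the
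  terms with $n < k$ and those with $n \geq k$ separately, we get
  \begin{align*}
    h(z) \leq y_k \vee (x \otimes g_k(z)) < x.
  \end{align*}
  By Lemma~\ref{le:sigma}\,\itm{1}, $g(z) \notin \St(x)$, i.e.,
  $g(z) < u_\alpha$.

  Now $\bP^0_{2+2\alpha} \subseteq \mathcal{C}_\alpha$ follows by induction.
  Indeed, a set in $\bP^0_{2+2\alpha}$ is a countable intersection of sets of
  the following kind: open sets if $\alpha = 0$; countable unions of sets in
  $\bP^0_{2+2\beta}$ if $\alpha = \beta+1$; and sets in
  $\bigcup_{\beta<\alpha}\bP^0_{2+2\beta}$ if $\alpha$ is a limit ordinal.
\end{proof}

In the remaining case we adapt the standard coding of well-founded trees by
infinite conjunctions.

\begin{lemma}\label{le:tree}
  Let $\rho = \omega_1$. There are a formula $\varphi$ and a continuous map
  $T \mapsto \Sigma_T$ from trees to theories such that
  $||\varphi||_{\Sigma_T} = 1$ iff $T$ has no infinite branch.
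\end{lemma}
\begin{proof}
  There are $x_0,x_1,\ldots \in K^+$ with
  \begin{align}
    \sigma(x_{k+1}) \otimes x_k < x_k \quad\text{for all } k < \omega.
    \label{eqn:desc}
  \end{align}
  Indeed, if $\sigma(x) \otimes x < x$ for some $x \in K^+$, we take the
  constant sequence. Otherwise, Definition~\ref{def:rank} provides a sequence
  with $\sigma(x_0) > \sigma(x_1) > \cdots$, which satisfies~\eqref{eqn:desc}.
  For each $k$, choose constants $y_{k,0} < y_{k,1} < \cdots$ with supremum
  $x_k$.

  Take distinct variables $p_t$ for $t \in \omega^{<\omega}$. Write $tn$ for $t$
  followed by $n$, and $\varepsilon$ for the empty sequence. Let $\Sigma_T$
  consist of the formulas $\emptyset \Rightarrow \sg{1}{p_t}$ for $t \notin T$
  and the formulas
  \begin{align}
    \{{}^{x_{k+1}\!}/p_{t0},\ldots,{}^{x_{k+1}\!}/p_{tn}\} \Rightarrow
    \sg{y_{k,n}}{p_t}
    \label{eqn:treerule}
  \end{align}
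  for all $k,n < \omega$ and all $t$ of length $k$. The map
  $T \mapsto \Sigma_T$ is continuous. Let $\varphi$ be
  $\emptyset \Rightarrow \sg{x_0}{p_\varepsilon}$.

  Suppose that $||\varphi||_{\Sigma_T} < 1$, so that some model $e$ has
  $e(p_\varepsilon) < x_0$. If $t$ has length $k$ and $e(p_t) < x_k$, then
  $t \in T$. Moreover, $e(p_{tn}) < x_{k+1}$ for some $n$, since otherwise
  \eqref{eqn:treerule} would give $e(p_t) \geq y_{k,n}$ for all $n$. Starting
  from $\varepsilon$, we obtain an infinite branch of $T$.

  Conversely, let $t_0 = \varepsilon$ and $t_{k+1} = t_kn_k$ form an infinite
  branch of $T$. Put
  \begin{align*}
    e(p_{t_k}) = y_{k,n_k} \vee (\sigma(x_{k+1}) \otimes x_k),
  \end{align*}
  and let $e$ be $1$ at all other variables. By~\eqref{eqn:desc},
  $e(p_{t_k}) < x_k$ for all $k$. To see that $e$ is a model, we only need to
  check~\eqref{eqn:treerule} for $t = t_k$. If $n < n_k$, then
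  $y_{k,n} \leq e(p_t)$. If $n \geq n_k$, then by Lemma~\ref{le:sigma} the
  antecedent $E$ satisfies
  \begin{align*}
    S(E,e) \leq x_{k+1} \rightarrow e(p_{t_{k+1}}) \leq \sigma(x_{k+1}),
  \end{align*}
  and so $S(E,e) \otimes y_{k,n} \leq e(p_t)$. Thus $e$ is a model with
  $||\varphi||_e < 1$.
\end{proof}

We can now assemble the proofs of the results on arbitrary theories.

\begin{proof}[Proof of Theorem~\ref{th:loss}]
  Lemmas~\ref{le:sound}, \ref{le:model}, and~\ref{le:upper}
  give~\eqref{eqn:loss}. Let $\R$ be sound. By (D1), choose
  $X \in \bP^0_{1+2\alpha} \setminus \bS^0_{1+2\alpha}$. As
  $1+2\alpha \leq 2+2\alpha$, Lemma~\ref{le:hard} provides a formula $\varphi$
  and a continuous map $z \mapsto \Sigma_z$ such that $||\varphi||_{\Sigma_z}$
  is $1$ on $X$ and less than $u_\alpha$ elsewhere. The set
  \begin{align*}
    Y = \{z;\, |\varphi|^{\R,\alpha}_{\Sigma_z} > u_\alpha\}
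  \end{align*}
  is included in $X$ by Lemma~\ref{le:sound}, and it is in $\bS^0_{1+2\alpha}$
  by Lemma~\ref{le:borel}. Hence there is $z \in X \setminus Y$, and $\Sigma_z$
  is the required theory.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
  For countable $\rho$, both parts follow from Theorem~\ref{th:loss}, since
  $u_\rho = 1$ and $u_\alpha < 1$ for $\alpha < \rho$. Let $\rho = \omega_1$.
  Part~\itm{1} follows from Lemmas~\ref{le:sound}, \ref{le:model},
  and~\ref{le:upper} with $u = 1$. For~\itm{2}, take $\varphi$ and $\Sigma_T$
  from Lemma~\ref{le:tree}. The set
  $\{T;\, |\varphi|^{\R,\alpha}_{\Sigma_T} = 1\}$ is Borel by
  Lemma~\ref{le:borel}. By soundness, it is included in
  $\{T;\, ||\varphi||_{\Sigma_T} = 1\}$, which is not Borel by (D2). The
  inclusion is therefore proper.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:complexity}]
  For countable $\rho$, the set is in $\bP^0_{1+2\rho+1}$ by
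  Theorem~\ref{th:main}\,\itm{1} and Lemma~\ref{le:borel}. For finite $\rho$,
  this class is $\bP^0_{2+2\rho}$, and Lemma~\ref{le:hard} with $\alpha = \rho$
  gives completeness.

  For any rank, the map $e \mapsto S(A,e)$ is a finite minimum of monotone
  functions of single coordinates, so it is Borel. Hence the triples
  $\langle\Sigma,\varphi,e\rangle$ such that $e$ is a model of $\Sigma$ and
  $||\varphi||_e < 1$ form a Borel set. Our set is the complement of its
  projection, so it is in $\bP^1_1$. For $\rho = \omega_1$, it is complete by
  Lemma~\ref{le:tree} and (D2).
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:finitary}]
  In a finitary system, everything provable is provable at depth $0$. So by
  Theorem~\ref{th:main}, each of \itm{1} and \itm{2} is equivalent to
  $\rho = 0$. This means that $\St(a) = \{1\}$ for all $a \in K^+$. Since
  stabilizers are upward closed and $K$ is dense, this is equivalent to~\itm{3}.
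  By Lemma~\ref{le:sigma}, it follows from~\eqref{eqn:cont}.

  It remains to separate \itm{3} from~\eqref{eqn:cont}. Order the group
  $\mathbb{Q}^2$ lexicographically, and let $M$ be its interval from
  $\mathbf{0} = (0,0)$ to $\mathbf{1} = (1,0)$ with
  \begin{align*}
    a \otimes b &= \max\{\mathbf{0},a+b-\mathbf{1}\}, &
    a \rightarrow b &= \min\{\mathbf{1},\mathbf{1}-a+b\}.
  \end{align*}
  This is a countable densely ordered residuated chain in which
  $a \otimes b < a$ for $a > \mathbf{0}$ and $b < \mathbf{1}$. Identify its
  order with $\RatL$. We use the completion from~\cite{JeMo}: a left-continuous
  t-norm on $\RatL$ extends to a left-continuous t-norm on $[0,1]$ by
  \begin{align*}
    x \otimes y = \textstyle\bigvee\{a \otimes b;\,
    a,b \in \RatL,\ a \leq x,\ b \leq y\}.
  \end{align*}
  By density, the residuum of the extension agrees on $\RatL$ with that of $M$.
  We obtain a rationally closed $\mathbf{L}$ satisfying~\itm{3}. Let
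  $c = (1,-1)$, and let $x > 0$ be the real supremum of the elements $(0,n)$ for
  $n < \omega$. Since $c \otimes (0,n+1) = (0,n)$, \eqref{eqn:lc} gives
  $c \otimes x = x$. As $c < \mathbf{1}$, Lemma~\ref{le:sigma} shows
  that~\eqref{eqn:cont} fails.
\end{proof}

\begin{remark}
  At depth $0$, the lower bound has an explicit witness with one variable,
  modeled on the G\"odel example in~\cite{Vy}. Let $a \otimes b = a$ for
  constants $a > 0$ and $b < 1$. The theory
  $\{\emptyset \Rightarrow \sg{y}{p};\, y \in K,\ y < a\}$ entails
  $\emptyset \Rightarrow \sg{a}{p}$ to degree $1$. Each of its finite subsets
  entails this formula to a degree at most $\sigma(a) \leq b$.
\end{remark}

\section{Finite Theories}\label{sec:finite}
In this section, $K$ is closed under $\rightarrow$, the theory $\Sigma$ is
finite, and $A$ is a fixed $K$-set. We use the iteration from~\cite{Vy}:
\begin{align*}
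  A^0 &= A, &
  A^{n+1} &= A^n \cup \textstyle\bigcup\{S(E,A^n) \otimes F;\,
  E \Rightarrow F \in \Sigma\}.
\end{align*}
All $A^n$ are $K$-sets, and only the finitely many variables which occur in
$\Sigma$ can change their values.

\begin{lemma}\label{le:iter}
  For every $K$-set $C$, we have $\Sigma \vdash A \Rightarrow C$ iff
  $C \subseteq A^n$ for some $n$. In particular, $e_0 = \bigcup_n A^n$.
\end{lemma}
\begin{proof}
  Since $S(E,A^n) \otimes E \subseteq A^n$, induction and~\eqref{eqn:step} give
  $A^n \in \D_0$ for all $n$. For the converse, let $\mathcal{I}$ be the
  collection of $K$-sets included in some $A^n$. Consider the formulas
  $E \Rightarrow F$ such that for all $c \in K$, $c \otimes E \in \mathcal{I}$
  implies $c \otimes F \in \mathcal{I}$. They include the axioms and,
  by~\eqref{eqn:Sadj}, the members of $\Sigma$. They are closed under (Mul)
  because $K$ is closed under $\otimes$. They are closed under (Cut) because a
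  union of two $K$-sets is in $\mathcal{I}$ iff both are. Hence they include
  every provable $A \Rightarrow C$, and $c = 1$ gives $C \in \mathcal{I}$.
\end{proof}

The termination proof in~\cite{Vy} uses the arithmetic of the \L ukasiewicz and
product t-norms. The next lemma replaces it by an argument about stabilizers.

\begin{lemma}\label{le:stop}
  Let $\rho < \omega_1$, and let $u = u_k$ for a finite $k \leq \rho$. If
  $e_0(p) > 0$ and $\St(e_0(p)) = [u,1]$, then $e_0(p) = A^n(p)$ for some $n$.
\end{lemma}
\begin{proof}
  Write $x_p = e_0(p)$; this degree need not be a constant. Let $Q$ be the
  finite set of variables $p$ such that $A^n(p) < x_p$ for all $n$ and
  $\St(x_p) = [u,1]$. Suppose that $Q \neq \emptyset$. We find degrees
  $w_p < x_p$ ($p \in Q$) which the iteration never exceeds, which is a
  contradiction.

  \emph{Step 1: formulas which determine a limit.}
  Consider a pair consisting of $E \Rightarrow F \in \Sigma$ and $q \in Q$. Put
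  $b = F(q)$, $s_n = S(E,A^n)$, and $s = \bigvee_n s_n$. Then
  \begin{align}
    b \otimes s_n \leq A^{n+1}(q) < x_q,
    \label{eqn:bsn}
  \end{align}
  so $b \otimes s \leq x_q$. Call the pair \emph{slack} if $b \otimes s < x_q$
  and \emph{tight} otherwise. We claim that for a tight pair there is $p \in Q$
  with $E(p) \otimes s = x_p$.

  By~\eqref{eqn:bsn} and tightness, $s_n < s$ for all $n$. Since $E$ is non-zero
  at only finitely many variables, there are a variable $p$ and an infinite
  $N \subseteq \omega$ such that $s_n = a \rightarrow A^n(p)$ for all $n \in N$,
  where $a = E(p)$. For $n \in N$, adjointness gives
  \begin{align*}
    a \otimes s_n \leq A^n(p) < a \otimes s.
  \end{align*}
  Taking suprema, we obtain $a \otimes s = x_p$, and $A^n(p) < x_p$ for all $n$.
  Let $d \in [0,1]$. If $d \otimes s = s$, then $d$ stabilizes both
  $x_p = a \otimes s$ and $x_q = b \otimes s$. If $d \otimes s < s$, then
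  $d \otimes s \leq s_n$ for some $n \in N$. In that case
  $d \otimes x_p \leq a \otimes s_n < x_p$ and
  $d \otimes x_q \leq b \otimes s_n < x_q$. Hence $\St(x_p) = \St(x_q)$ and
  $p \in Q$.

  \emph{Step 2: strict monotonicity below the limits.}
  Put $v = u_{k-1}$ if $k > 0$, and $v = 0$ if $k = 0$. Then $v < u$, and
  \begin{align}
    v \otimes y = y \quad\text{for all $y \in K^+$ with $\sigma(y) < u$.}
    \label{eqn:v}
  \end{align}
  (For $k = 0$ there is no such $y$.) Let $U = \{c;\, u \otimes c = c\}$, whose
  greatest element is $u$. Every non-zero $c \in U$ is the supremum of the
  smaller elements $u \otimes t$ ($t < c$) of $U$. In particular, $U$ is densely
  ordered. Since $u \otimes x_q = x_q$ for $q \in Q$, \eqref{eqn:lc} lets us fix
  $c \in U$ with $c < u$ such that, for each $q \in Q$, the degree
  $c \otimes x_q$ exceeds
  \begin{align*}
    A(q), \qquad v \otimes x_q, \qquad
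    \text{and $b \otimes s$ for each slack pair involving $q$.}
  \end{align*}
  Indeed, these are finitely many degrees, all smaller than $x_q$. We claim that
  \begin{align}
    c_1 \otimes x_p < c_2 \otimes x_p
    \quad\text{for $p \in Q$ and $c_1,c_2 \in U$ with $c \leq c_1 < c_2$.}
    \label{eqn:strict}
  \end{align}
  Suppose that both sides equal $y$. Then $y > v \otimes x_p$. As
  $c_2 = u \otimes c_2$, there are $d < u$ and $t \in K$ with
  $c_1 < d \otimes t \leq t < c_2$. Therefore
  \begin{align*}
    t \otimes (d \otimes x_p) = y = t \otimes x_p,
  \end{align*}
  and in particular $d \otimes y = y$. Since $d < u$, we have
  $d \otimes x_p < x_p$, so some constant $r$ lies between these two degrees.
  Then $y = t \otimes r \in K^+$ and $\sigma(y) \leq d < u$. By~\eqref{eqn:v},
  $y = v \otimes y \leq v \otimes x_p$. This contradiction
  proves~\eqref{eqn:strict}.

  \emph{Step 3: the bounds.}
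  Let $U' = \{c' \in U;\, c' > c\}$, and for $p \in Q$ put
  \begin{align*}
    w_p = \textstyle\bigwedge\{c' \otimes x_p;\, c' \in U'\}.
  \end{align*}
  By~\eqref{eqn:strict} and the density of the order of $U$, we have
  $c \otimes x_p \leq w_p < c' \otimes x_p$ for all $c' \in U'$. Taking $c' = u$
  gives $w_p < x_p$.

  We show by induction on $n$ that $A^n(q) \leq w_q$ for all $q \in Q$. The
  choice of $c$ covers $n = 0$, as well as the contributions of slack pairs to
  $A^{n+1}(q)$. For a tight pair, take $p$ and $a = E(p)$ from Step~1. For every
  $c' \in U'$,
  \begin{align*}
    a \otimes s_n \leq A^n(p) \leq w_p < c' \otimes x_p
    = a \otimes (c' \otimes s).
  \end{align*}
  Hence $s_n < c' \otimes s$, and so $b \otimes s_n \leq c' \otimes x_q$. Taking
  the infimum over $c'$ gives $b \otimes s_n \leq w_q$, which completes the
  induction. Thus $x_q \leq w_q < x_q$ for $q \in Q$, a contradiction.
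\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:finite}]
  Let $\rho \leq \omega$, and suppose that $x = e_0(p) \in K^+$ and
  $\sigma(x) < 1$. Then $\St(x) = [u_k,1]$ for some $k < \rho$, and $k$ is
  finite. By Lemmas~\ref{le:stop} and~\ref{le:iter}, $\sg{x}{p} \in \D_0$. So
  \eqref{eqn:attain} holds for $\alpha = 0$ and $u = 1$, and
  Lemmas~\ref{le:sound} and~\ref{le:model} give~\itm{1}.

  If \eqref{eqn:cont} holds, then $\rho = 0$ and every positive real has the
  stabilizer $\{1\}$. Lemma~\ref{le:stop} then applies to every variable with
  $e_0(p) > 0$. Hence $e_0 = A^n$ for some $n$. By \itm{1} and
  Lemma~\ref{le:iter}, the degree $c = ||A \Rightarrow B||_\Sigma$ equals
  $S(B,A^n) \in K$, and $\Sigma \vdash A \Rightarrow c \otimes B$. To compute
  $c$, we iterate until $A^{n+1} = A^n$. This proves~\itm{2}.

  Finally, we construct the example of rank $\omega+1$. It is built from
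  lexicographically ordered blocks, as is H\'ajek's t-norm in~\cite{Haj:Obs}.
  Choose $0 = v_0 < v_1 < \cdots$ with supremum $\frac12$. Let $*$ be the
  ordinal sum of product t-norms on the intervals $[v_n,v_{n+1}]$ and on
  $[\frac12,1]$. The set $H = (0,1]$ is closed under $*$. Let $\theta_4$ be the
  equivalence on $H$ which collapses each $[v_n,v_{n+1}]$ with odd $n$ to a
  point. Let $\theta_5$ do the same for even $n \geq 2$, and let
  $\theta_0,\theta_2,\theta_3$ be the identity.

  These relations are congruences of $\langle H,*\rangle$. Indeed, for
  $h \in [v_n,v_{n+1}]$ we have $h * k = k$ if $k \leq v_n$, and
  $h * k \in [v_n,v_{n+1}]$ otherwise. The length of the uncollapsed part of
  $(0,h]$ is a continuous monotone function of $h$ whose fibers are the classes.
  Hence each $H/\theta_j$ is order isomorphic to $(0,1]$, and the quotient map
  preserves non-empty suprema.

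  Let $L$ consist of a least element $0$ and the pairs $(j,h)$ with
  $j \in \{0,2,3,4,5\}$ and $h \in H$ taken modulo $\theta_j$. Put
  $(i,h) < (j,k)$ if $i > j$, or if $i = j$ and the class of $h$ precedes that
  of $k$. Then $L$ is order isomorphic to $[0,1]$. Let $0$ be absorbing and put
  \begin{align*}
    (i,h) \otimes (j,k) =
    \begin{cases}
      (i+j,\, h * k), & \text{if } i+j \leq 5, \\
      0, & \text{otherwise.}
    \end{cases}
  \end{align*}
  This is well defined, because the blocks $4$ and $5$ have non-zero products
  only with the block $0$. The structure is a quotient of the commutative monoid
  $\{0,2,3,4,\ldots\} \times H$. Its product is monotone, and its unit $(0,1)$
  is the greatest element. The product is left-continuous, because no block has
  a least element, $*$ is continuous, and the quotient maps preserve non-empty
  suprema.

  Let $K$ be a countable dense subalgebra which contains
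  \begin{align*}
    a &= (2,1), & b &= (3,1), & y &= (2,v_1), & x &= (2,\tfrac12).
  \end{align*}
  By Remark~\ref{rem:examples}\,(b), we may regard the structure as rationally
  closed. If $h$ is the least element of its $\theta_j$-class, the stabilizer of
  $(j,h)$ consists of the pairs $(0,k)$ with $k * h = h$. Its least element is
  $(0,h^+)$, where $h^+$ is the least idempotent of $*$ with $h^+ \geq h$. As
  $K$ is dense and contains $x$, the values of $\sigma$ on $K^+$ are exactly
  \begin{align*}
    (0,v_1) < (0,v_2) < \cdots < (0,\tfrac12) < (0,1).
  \end{align*}
  The rank is therefore $\omega+1$.

  Let $A = \sg{y}{p}$, and let $\Sigma$ consist of
  \begin{align*}
    \sg{1}{p} &\Rightarrow \{{}^{a\!}/q,{}^{b\!}/r\}, &
    \sg{a}{q} &\Rightarrow \sg{1}{p}, &
    \sg{b}{r} &\Rightarrow \sg{1}{p}.
  \end{align*}
  The maps $t \mapsto a \rightarrow (a \otimes t)$ and
  $t \mapsto b \rightarrow (b \otimes t)$ send $(2,h)$ to $(2,h')$, where $h'$
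  is the greatest element of the class of $h$ modulo $\theta_4$ and $\theta_5$,
  respectively. For each $n \geq 1$, one of them thus sends $(2,v_n)$ to
  $(2,v_{n+1})$ and the other fixes it. Moreover, $a \rightarrow 0$ and
  $b \rightarrow 0$ are smaller than $y$. So the values $A^n(p)$ run through
  $(2,v_1),(2,v_2),\ldots$, and they approach $x$ without reaching it. By
  Lemma~\ref{le:iter} and the soundness of (Lim),
  $||A \Rightarrow \sg{x}{p}||_\Sigma = 1$. On the other hand,
  $\Sigma \vdash A \Rightarrow c \otimes \sg{x}{p}$ implies $c \otimes x < x$ by
  Lemma~\ref{le:iter}. Hence
  $|A \Rightarrow \sg{x}{p}|^0_\Sigma \leq \sigma(x) < 1$.
\end{proof}

\begin{remark}
  (a)
  Theorem~\ref{th:finite}\,\itm{2} covers t-norms which are not continuous. An
  example of the kind given in~\cite{Haj:Obs} is
  $\{0\} \cup (\omega \times (0,1])$, ordered as above, with
  $(i,h) \otimes (j,k) = (i+j,hk)$. All its stabilizers are trivial, so it
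  satisfies~\eqref{eqn:cont} by Lemma~\ref{le:sigma}. Multiplication by
  $(0,\frac12)$ is discontinuous at $(1,1)$.

  (b)
  In Theorem~\ref{th:finite}\,\itm{2}, condition~\eqref{eqn:cont} cannot be
  weakened to $\rho = 0$. In the structure from the proof of
  Corollary~\ref{cor:finitary}, take $A = \emptyset$ and the single formula
  $\sg{c}{p} \Rightarrow \sg{1}{p}$. Then $A^n(p) = (0,n)$. The formula
  $\emptyset \Rightarrow \sg{1}{p}$ is entailed to the supremum of these
  degrees, which is not a constant.
\end{remark}

\subsubsection*{Conclusion}
For a left-continuous t-norm with a countable dense monoid of constants, the
stabilizers of the constants determine the least depth of infinitary reasoning
at which attribute implications admit a Pavelka-complete system with countably
many rule instances. RFAL with the rule (Lim) achieves that depth. The depth is
zero exactly when no constant below $1$ stabilizes a positive constant, and it
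is countable exactly when entailment is Borel. When the constants form a
subalgebra, finite theories need no infinitary rule up to rank $\omega$, and
they may need one at rank $\omega+1$. We have not characterized the structures
of higher rank over which RFAL is complete for finite theories.

\end{document}
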